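# Mixtures of stochastic differential equations with random effects: necessary and sufficient conditions for the consistency of maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $N$ independent diffusions on a fixed time interval. Their drift is linear in a $d$-dimensional random effect whose law is a mixture of $M_0\ge2$ Gaussian distributions. We study the global maximum likelihood estimator with $M\ge M_0$ components and no constraint on weights, means or covariances. Let $R$ be the largest log-likelihood ratio that a single path can produce. We prove that the estimator is weakly consistent if and only if $t\,\mathbb P(R>t)\to0$. For $M=M_0$, it is then asymptotically normal and efficient, and it is strongly consistent if and only if $\mathbb ER<\infty$. For $d=1$ and coefficients which do not vanish at the initial point, strong consistency with $k$ surplus components is equivalent to $\int_1^\infty t^k\,\mathbb P(\log V>t)^{k+1}dt<\infty$, where $V$ is the observed information of one path. The sufficient conditions follow from a non-asymptotic Hellinger bound, and they hold for the usual models. In an explicit smooth model, the estimator is consistent for short observation intervals and inconsistent for long ones.

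**Key Words:** mixed-effects models; stochastic differential equations; mixture distribution; maximum likelihood estimator; strong consistency; sample compression

## 1 Introduction

A population of curves can be clustered by giving each curve its own random parameter and modeling the law of this parameter as a finite mixture. Delattre, Genon-Catalot and Samson (2016) developed this approach for the stochastic differential equations (SDEs)

$$dX_i(t)=\big(\phi_i'b(X_i(t))+a(X_i(t))\big)dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x_0, \tag{1}$$

observed on $[0,T]$ for $i=1,\dots,N$. The functions $a,\sigma:\mathbb R\to\mathbb R$ and $b:\mathbb R\to\mathbb R^d$ are known, and a prime denotes transposition. The Wiener processes $W_i$ and the random effects $\phi_i$ are all independent, and the $\phi_i$ follow a Gaussian mixture with parameter $\theta_0$.

Their main theorem concerns $d=1$ and a correctly specified number of components. It states that, if the Fisher information is invertible, some root of the likelihood equation converges in probability to $\theta_0$. It does not say whether this root maximizes the likelihood. The closest later work known to us is Maitra and Bhattacharya (2016). They obtain strong consistency on a compact parameter set. They also obtain asymptotic normality, assuming a polynomial bound on $b^2/\sigma^2$ and an invertible information, and they treat non-identically distributed paths and Bayesian procedures. For a single Gaussian component, see Delattre *et al.* (2013), and for a survey, Delattre (2020).

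Without compactness, the problem lies between two classical situations. The likelihood of a directly observed Gaussian mixture is unbounded, and consistency is restored by a lower bound on the variances, which may be exponentially small (Tanaka and Takemura, 2006). On the other hand, when the log-likelihood ratio has an integrable envelope, the method of Wald (1949) and Kiefer and Wolfowitz (1956) applies; see Perlman (1972) for a general study of such conditions. In model (1) the likelihood is bounded, but the bound is random and may have heavy tails. A few observations may then take control of the estimator, as in the example of Ferguson (1982).

Our aim is to determine exactly when the unconstrained estimator is consistent. We show that integrability of the envelope is necessary, as well as sufficient, for strong consistency at the true number of components. We find the weaker condition which characterizes convergence in probability, in every dimension and with any number of surplus components. For $d=1$, we find how each surplus component relaxes the condition for almost sure convergence. No compactness, identifiability or invertibility assumption is made.

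Section 2 gives the assumptions and settles identifiability. Section 3 defines the estimator and gives a local result and a non-asymptotic bound. The main theorems are in Section 4, followed by examples in Section 5 and remarks in Section 6. Proofs are in the Appendix.

## 2 Model, assumptions and identifiability

Let $Q_\varphi$ be the law on $C([0,T])$ of the solution of (1) with $\phi_i=\varphi$, and set $\nu=Q_0$. We use the convention $0/0=0$. For a path $X$, put

$$U=\int_0^T\frac{b(X(s))}{\sigma^2(X(s))}\big(dX(s)-a(X(s))ds\big),\qquad V=\int_0^T\frac{b(X(s))b(X(s))'}{\sigma^2(X(s))}ds .$$

The following assumptions are in force throughout.

**(H1)** $a$ and $b$ are Lipschitz, and $\sigma$ is Hölder with exponent in $[1/2,1]$.

**(H2)** For every $\varphi$, $\int_0^T\big((|b|^2+a^2)/\sigma^2\big)(X(s))\,ds<\infty$, $Q_\varphi$-a.s.

**(H3)** $V$ is positive definite $\nu$-a.s. If $d\ge2$, moreover, $\sigma(x_0)\ne0$.

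For $d=1$, these are the standing assumptions of Delattre *et al.* (2016). Their assumption (H4) on the law of $(U,V)$ is not needed. As recalled in their Section 2, the laws $Q_\varphi$ are equivalent, and

$$\frac{dQ_\varphi}{d\nu}=L(\varphi)=\exp\big(\varphi'U-\tfrac12\varphi'V\varphi\big).$$

This function is maximal at $Y=V^{-1}U$. For a finite signed measure $\rho$, write $\Lambda(\rho)=\int L(\varphi)\rho(d\varphi)$.

Let $\mathcal T$ be the set of pairs $\tau=(\mu,\Omega)$ with $\mu\in\mathbb R^d$ and $\Omega$ positive semi-definite. It is a closed convex subset of $\mathbb R^p$, where $p=d(d+3)/2$. Its interior $\mathcal T^\circ$ corresponds to invertible $\Omega$. Gaussian integration gives

$$\lambda(\tau):=\Lambda(\mathcal N_d(\mu,\Omega))=L(Y)\,\det(I_d+\Delta(\tau))^{-1/2}\,e^{-q(\tau)/2}, \tag{2}$$

where

$$\Delta(\tau)=V^{1/2}\Omega V^{1/2},\qquad q(\tau)=(Y-\mu)'(\Omega+V^{-1})^{-1}(Y-\mu).$$

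The parameter set $\Theta_M$ consists of all $\theta=(\pi_\ell,\tau_\ell)_{\ell\le M}$ with $\pi_\ell\ge0$, $\sum\pi_\ell=1$ and $\tau_\ell\in\mathcal T$. We set $G_\theta=\sum\pi_\ell\mathcal N_d(\mu_\ell,\Omega_\ell)$ and $\Lambda(\theta)=\sum\pi_\ell\lambda(\tau_\ell)$.

The true value $\theta_0$ has $M_0\le M$ distinct components $\tau_{\ell,0}\in\mathcal T^\circ$, with weights $\pi_{\ell,0}>0$. The number of surplus components is $k=M-M_0$. The symbols $\mathbb P$ and $\mathbb E$ refer to $\theta_0$, and a subscript $i$ indicates evaluation at $X_i$. The likelihood ratios and the squared Hellinger distance to the true law of the path are

$$f(\tau)=\frac{\lambda(\tau)}{\Lambda(\theta_0)},\qquad f(\theta)=\frac{\Lambda(\theta)}{\Lambda(\theta_0)},\qquad h^2(\theta)=1-\mathbb E\sqrt{f(\theta)} .$$

Note that $\mathbb Ef(\tau)=\mathbb Ef(\theta)=1$.

**Proposition 1.** *Let $\rho$ be a signed measure with $\int e^{c|\varphi|}|\rho|(d\varphi)<\infty$ for all $c$, and suppose that $\Lambda(\rho)=0$ $\nu$-a.s. If $d=1$, then $\rho=0$. If $d\ge2$, then $\rho$ is carried by a finite union of lines. In both cases, $\rho$ is carried by a Lebesgue-null set.*

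It follows that the natural notions of convergence to $\theta_0$ coincide.

**Proposition 2.** *For a sequence $\theta_n\in\Theta_M$, the following are equivalent:*

1. *$h(\theta_n)\to0$;*
2. *$G_{\theta_n}\to G_{\theta_0}$ weakly;*
3. *$G_{\theta_n}\to G_{\theta_0}$ in total variation;*
4. *$\sum_\ell\pi_{\ell,n}\delta_{\tau_{\ell,n}}\to\sum_\ell\pi_{\ell,0}\delta_{\tau_{\ell,0}}$ weakly on $\mathcal T$.*

For $M=M_0$, the last property means that $\theta_n\to\theta_0$ after relabeling. We call an estimator $\hat\theta_N$ *weakly* (resp. *strongly*) *consistent* if $h(\hat\theta_N)\to0$ in probability (resp. a.s.).

## 3 Maximum likelihood estimation

### 3.1 The root of the likelihood equation

Let $M=M_0$. As coordinates near $\theta_0$, take $\pi_1,\dots,\pi_{M-1}$ and the $p$ coordinates of each $\tau_\ell$. Let $\mathcal I(\theta_0)$ be the Fisher information of one path.

**Proposition 3.** *The matrix $\mathcal I(\theta_0)$ is finite and positive definite. There is a ball centered at $\theta_0$ in which, a.s. for large $N$, the likelihood equation has exactly one root $\tilde\theta_N$. This root converges a.s. to $\theta_0$, and*

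$$\sqrt N(\tilde\theta_N-\theta_0)=\mathcal I(\theta_0)^{-1}\frac1{\sqrt N}\sum_{i=1}^N\nabla\log\Lambda_i(\theta_0)+o_{\mathbb P}(1)\ \Longrightarrow\ \mathcal N\big(0,\mathcal I(\theta_0)^{-1}\big).$$

Thus the invertibility hypothesis in Theorem 1 of Delattre *et al.* (2016) always holds. However, $\tilde\theta_N$ is singled out by its proximity to the unknown $\theta_0$.

### 3.2 The global maximizer

A *maximum likelihood estimator* (MLE) is any measurable maximizer $\hat\theta_N$ of $\prod_{i\le N}\Lambda_i(\theta)$ over $\Theta_M$.

A maximizer exists. Indeed, by (2), $\lambda$ extends continuously to the one-point compactification of $\mathcal T$, with $\lambda(\infty)=0$. The maximum is attained on the compactified parameter set, and moving a component from $\infty$ to a finite point cannot lower the likelihood. The parameter set of Delattre *et al.* (2016) is dense in $\Theta_M$, so any maximizer over their set is an MLE in our sense.

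The behavior of $\hat\theta_N$ is governed by the explicit random variable

$$R=\sup_{\theta}\log f(\theta)=\tfrac12U'V^{-1}U-\log\Lambda(\theta_0)\ \ge0 .$$

The supremum is attained at $G_\theta=\delta_Y$. Let $R_{(1)}\ge\dots\ge R_{(N)}$ be the ordered values of $R_1,\dots,R_N$.

**Proposition 4.** *There is a constant $C$, depending only on $d$ and $M$, such that for all $N>M$, $r\ge0$ and $z>0$,*

$$\mathbb P\Big(h^2(\hat\theta_N)>C\,\frac{r+\log N+z}{N},\ \ R_{(k+1)}\le r\Big)\le2e^{-z}.$$

The constant does not depend on $\theta_0$, on $T$ or on the coefficients of the SDE. The bound involves one order statistic of the $R_i$ rather than their sum, and this is why it remains useful when $\mathbb ER=\infty$. If $e^R$ has a moment of some positive order, it gives $h^2(\hat\theta_N)=O(\log N/N)$ a.s.

## 4 Necessary and sufficient conditions for consistency

For a real random variable $Z$ and an integer $m\ge1$, define

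$$J_m(Z)=\int_1^\infty t^{m-1}\,\mathbb P(Z>t)^m\,dt .$$

These integrals appear in the strong law for trimmed sums (Mori, 1976). The condition $J_1(Z)<\infty$ means $\mathbb EZ^+<\infty$.

**Theorem 1.** *Assume (H1)–(H3) and $M\ge M_0\ge2$. Let $(\hat\theta_N)$ be any sequence of MLEs.*

*(a) $\hat\theta_N$ is weakly consistent if and only if $t\,\mathbb P(R>t)\to0$ as $t\to\infty$.*

*(b) For $M=M_0$, $\hat\theta_N$ is strongly consistent if and only if $\mathbb ER<\infty$. For $M=M_0+k$, the condition $J_{k+1}(R)<\infty$ is sufficient and the condition $J_{pk+1}(R)<\infty$ is necessary.*

*(c) If $M=M_0$ and the condition in (a) holds, then, after relabeling, $\hat\theta_N=\tilde\theta_N$ with probability tending to one. Hence $\hat\theta_N$ is asymptotically normal and efficient.*

*The sufficient conditions and (c) are also valid for $M_0=1$.*

These criteria can usually be expressed through $V$ alone.

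**Proposition 5.** *Suppose that $\mathbb E\log^+\|V^{-1}\|<\infty$. There are a constant $C$ and an integrable $Z\ge0$ such that*

$$\tfrac12\log^+\|V\|-C\le R\le C\log^+\|V\|+Z .$$

*Consequently, $R$ may be replaced by $\log^+\|V\|$ throughout Theorem 1. If $\|V\|$ and $\|V^{-1}\|$ have moments of some positive order, so has $e^R$. Finally, if $d=1$ and $b(x_0)\sigma(x_0)\ne0$, then $\mathbb EV^{-1/2}<\infty$, so that the assumption holds.*

For a univariate random effect, we obtain the exact criterion for every $M$.

**Theorem 2.** *Assume (H1)–(H3), $d=1$, $M_0\ge2$ and $\mathbb E\log^+(1/V)<\infty$. Let $M=M_0+k$ with $k\ge0$. Then $\hat\theta_N$ is weakly consistent if and only if $t\,\mathbb P(\log V>t)\to0$. It is strongly consistent if and only if*

$$\int_1^\infty t^{k}\,\mathbb P(\log V>t)^{k+1}\,dt<\infty .$$

The mechanism is as follows. When $R_i$ exceeds a large multiple of $N$, the likelihood gains more by devoting a component to path $i$ than it loses by merging two true clusters. For $d=1$, each surplus component can absorb exactly one such path.

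## 5 Examples

### 5.1 Usual models

Under (H1), the coefficients grow at most linearly. Itô's formula and Gronwall's lemma give $\mathbb E[(1+X(t)^2)^n\mid\phi]\le C_ne^{C_n|\phi|}$ on $[0,T]$. By the Burkholder–Davis–Gundy inequality, $\sup_t|X(t)|$ then has moments of all orders. Hence $\mathbb E\log^+\|V\|<\infty$ as soon as $|b(y)/\sigma(y)|\le\exp(C(1+|y|^m))$ on the state space, for some $C$ and $m$. If $|b/\sigma|$ grows polynomially, $\|V\|$ has moments of all orders.

The three models simulated by Delattre *et al.* (2016) are two Ornstein–Uhlenbeck processes and a square-root process. They have $d=1$, $b(x_0)\sigma(x_0)\neq0$ and $|b/\sigma|$ of polynomial growth, so Proposition 5 applies.

The model they retain for growth data is $dX=(\phi_1-\phi_2X)dt+\sigma dW$. Put $\Xi=\int_0^T\mathrm{sign}(t-T/2)X(t)dt$, and let $\bar X$ be the time average of $X$. Then

$$\det V=\sigma^{-4}T\int_0^T(X(t)-\bar X)^2dt\ge\sigma^{-4}\Xi^2 .$$

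Given $\phi$, the variable $\Xi$ is Gaussian with variance at least $\sigma^2e^{-2|\phi_2|T}\int_{T/2}^T(T-s)^2ds$. Thus $\mathbb E|\Xi|^{-1/2}<\infty$, and $\|V^{-1}\|=\|V\|/\det V$ has a moment of positive order.

In these four models, the unconstrained MLE is therefore strongly consistent for every $M\ge M_0$, with $h^2(\hat\theta_N)=O(\log N/N)$ a.s. It is efficient for $M=M_0$.

### 5.2 A model with a critical observation time

Consider

$$dX_i(t)=\phi_i\,dt+\exp\big(-e^{X_i(t)^2}\big)\,dW_i(t),\qquad X_i(0)=0. \tag{3}$$

The diffusion coefficient is smooth, positive, bounded and Lipschitz, so (H1)–(H3) hold. Let $\omega^2$ be the largest variance among the true components.

**Proposition 6.** *In model (3), $\mathbb P(\log V>t)=t^{-\beta+o(1)}$ with $\beta=1/(2\omega^2T^2)$. Let $M\ge M_0\ge2$. If $T<1/(\omega\sqrt2)$, the MLE is strongly consistent. If $T>1/(\omega\sqrt2)$, then $\liminf_Nh(\hat\theta_N)>0$ a.s.*

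For $M=M_0$, the consistent root of Proposition 3 exists for every $T$. So the hypotheses of Theorem 1 of Delattre *et al.* (2016) do not imply the consistency of the global maximizer.

## 6 Concluding remarks

We have characterized weak consistency of the unconstrained MLE for all $d$ and all $M\ge M_0\ge2$. Strong consistency is characterized for all $d$ when $M=M_0$, and for all $M$ in the univariate setting of Theorem 2.

When $d\ge2$ and $M>M_0$, the two conditions in Theorem 1(b) differ. One component might then fit several paths which are very informative in different directions, and we do not know the exact almost sure criterion. We also make no necessity claim for $M_0=1$, where there are no two clusters to merge.

## 7 Appendix

### 7.1 Auxiliary lemmas

Let $n_d(\cdot,\tau)$ be the Gaussian density with parameter $\tau\in\mathcal T^\circ$. The first lemma is a standard variant of a result of Yakowitz and Spragins (1968).

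**Lemma 1.** *If $\tau_1,\dots,\tau_n\in\mathcal T^\circ$ are distinct and $\sum_\ell P_\ell\,n_d(\cdot,\tau_\ell)=0$ for polynomials $P_\ell$, then all $P_\ell$ vanish.*

*Proof.* For almost every $v\in\mathbb R^d$, the pairs $(v'\Omega_\ell^{-1}v,\,v'\Omega_\ell^{-1}\mu_\ell)$ are distinct. Along $tv$ with $t\to+\infty$, the ratio of any two of the densities then tends to $0$ or $\infty$ at least exponentially fast. The dominant term among those with $P_\ell(tv)\not\equiv0$ could not be cancelled. So $P_\ell(v)=0$ for all $\ell$ and almost all $v$. □

Fix a compact convex set $\mathcal K\subset\mathcal T^\circ$ whose interior contains all the $\tau_{\ell,0}$. Put $\Psi(\tau)=(\Omega+V^{-1})^{-1}$ and $\gamma(\tau)=\Psi(\tau)(Y-\mu)$. The next lemma is a multivariate form of the bounds of Delattre *et al.* (2013, 2016).

**Lemma 2.** *There is a random variable $\Gamma=\Gamma(X)$ with moments of all orders which bounds, on $\mathcal K$, the quantities $|\gamma(\tau)|$, $|\log f(\tau)|$ and the derivatives of $\log\lambda(\tau)$ of orders one to three.*

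*Proof.* We have $0\preceq\Psi\preceq\Omega^{-1}$, $\nabla_\mu\log\lambda=\gamma$ and $\nabla_\Omega\log\lambda=(\gamma\gamma'-\Psi)/2$. Also $d\Psi=-\Psi\,d\Omega\,\Psi$ and $d\gamma=-\Psi(d\mu+d\Omega\,\gamma)$. So all derivatives of $\log\lambda$ are polynomials in $(\gamma,\Psi)$. The identity

$$\gamma(\tau)=\gamma(\tau_1)+\Psi(\tau)\big[(\Omega_1-\Omega)\gamma(\tau_1)+\mu_1-\mu\big]$$

gives $\sup_{\mathcal K}|\gamma|\le C(1+|\gamma(\tau_1)|)$ for each $\tau_1\in\mathcal K$.

If $\phi\sim\mathcal N_d(\mu_1,\Omega_1)$, Bayes' formula shows that $\Omega_1\gamma(\tau_1)$ is the conditional mean of $\phi-\mu_1$ given $X$. It thus has moments of all orders. Taking $\tau_1=\tau_{\ell,0}$, we see that $\sup_{\mathcal K}|\gamma|$ has all moments under each true component, hence under $\mathbb P$.

Finally, $\Lambda(\theta_0)$ lies between the extreme values of $\lambda$ on $\mathcal K$, so the mean value theorem bounds $|\log f(\tau)|$. □

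The third lemma is the bound on support constraints of a convex program used by Calafiore and Campi (2005).

**Lemma 3.** *Let $C_1,\dots,C_n$ be closed convex subsets of $\mathcal T$ with a common point. Let $\tau[S]$ be the point of least norm in $\mathcal T\cap\bigcap_{i\in S}C_i$. Then $\tau[\{1,\dots,n\}]=\tau[S]$ for some $S$ with $|S|\le p$.*

*Proof.* Let $\tau^*=\tau[\{1,\dots,n\}]$ and $C_0=\{\tau\in\mathcal T:|\tau|<|\tau^*|\}$. The convex sets $C_0,\dots,C_n$ have no common point. By Helly's theorem, the same holds for at most $p+1$ of them, and $C_0$ must be among these. Let $S$ index the others. Then $|\tau[S]|\ge|\tau^*|$, and uniqueness of the point of least norm gives $\tau[S]=\tau^*$. □

We apply this lemma to the sets

$$C_i(D,u)=\{\tau\in\mathcal T:\ \Delta_i(\tau)\preceq D,\ q_i(\tau)\le u\}.$$

They are closed and convex, because $\Delta_i$ is linear in $\tau$ and

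$$q_i(\tau)=\sup_v\big[2v'(Y_i-\mu)-v'(\Omega+V_i^{-1})v\big]$$

is a supremum of affine functions of $\tau$.

The last lemma is classical (see Mori, 1976).

**Lemma 4.** *Let $Z,Z_1,Z_2,\dots$ be i.i.d. and nonnegative, and let $Z_{(m)}$ be the $m$-th largest of $Z_1,\dots,Z_N$.*

*(a) If $t\,\mathbb P(Z>t)\to0$, then $Z_{(1)}/N\to0$ in probability. Otherwise, $\limsup_N\mathbb P(Z_{(m)}>cN)>0$ for all $m$ and $c>0$.*

*(b) If $J_m(Z)<\infty$, then $Z_{(m)}/N\to0$ a.s. Otherwise, $\limsup_NZ_{(m)}/N=\infty$ a.s.*

*Proof.* For $N\ge m$, the probability $\mathbb P(Z_{(m)}>t)$ lies between two positive multiples, depending only on $m$, of $\min(1,N\,\mathbb P(Z>t))^m$. This gives (a); for the second assertion take $N=\lfloor t/c\rfloor$.

By monotonicity, for every $c>0$, $J_m(Z)$ is finite if and only if $\sum_n(2^n\,\mathbb P(Z>c2^n))^m$ is finite. If the series converges, apply the first Borel–Cantelli lemma to the samples of size $2^n$. If it diverges, apply the second to the independent blocks $2^n<i\le2^{n+1}$. □

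### 7.2 Proof of Proposition 1

**The case $d=1$.** Let $U_t,V_t,L_t(\varphi)$ be the statistics computed on $[0,t]$. Under $\nu$, $U_t$ is a continuous local martingale with bracket $V_t$. Set $Z^n_t=\int\varphi^nL_t(\varphi)\rho(d\varphi)$. This is a smooth function of $(U_t,V_t)$, and Itô's formula gives $dZ^n=Z^{n+1}dU$.

The process $Z^0$ is a martingale with terminal value $0$, so it vanishes. Suppose that a.s. $Z^n_t=0$ for $dV$-almost every $t$. The occupation times formula gives

$$\int_0^T\mathbf 1_{\{Z^n_t=0\}}(Z^{n+1}_t)^2dV_t=0,$$

so the same holds for $Z^{n+1}$. Since $V_T>0$, there are a path and a time at which all the $Z_t^n$ vanish. The Laplace transform of $L_t(\varphi)\rho(d\varphi)$ is entire and all its derivatives at $0$ vanish. Hence $\rho=0$.

**The case $d\ge2$.** We use successive returns to the starting point, as Diaconis and Freedman (1980) do for mixtures of Markov chains. This first requires removing the bound on time.

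Choose $y_-<x_0<y_+$ such that $\sigma\ne0$ on $[y_-,y_+]$. The process stays in this interval up to time $T$ with positive probability. By (H3), the functions $b_1,\dots,b_d$ are therefore linearly independent there. Define

$$A(y)=\int_{x_0}^y\frac a{\sigma^2},\qquad B(y)=\int_{x_0}^y\frac b{\sigma^2},\qquad s_\varphi(y)=\int_{x_0}^ye^{-2A-2\varphi'B},\qquad m_\varphi=\frac2{\sigma^2}e^{2A+2\varphi'B}.$$

Thus $s_\varphi$ is the scale function and $m_\varphi$ the speed density. Let $P_\varphi$ be the law, on the time interval $[0,\infty)$, of the diffusion killed at $y_\pm$.

*Step 1: $\int P_\varphi\,\rho(d\varphi)=0$.* The killed diffusion has a continuous transition density with respect to $m_\varphi(z)dz$, given by the eigenfunction expansion

$$u^\varphi_t(y,z)=\sum_ne^{-\kappa_nt}e_n(y)e_n(z),\qquad\kappa_n>0$$

(Itô and McKean, 1965, Section 4.11). The sum $\sum_ne_n(y)^2/\kappa_n$ is the Green function at $(y,y)$, which is at most $s_\varphi(y_+)-s_\varphi(y_-)\le Ce^{C|\varphi|}$. Since $|e^{-\kappa t}|\le1/(\kappa\,\mathrm{Re}\,t)$, the series is holomorphic for $\mathrm{Re}\,t>0$, and

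$$|u_t^\varphi(y,z)|\,m_\varphi(z)\le Ce^{C|\varphi|}/\mathrm{Re}\,t .$$

With $y_0=x_0$, the function

$$F(t,y)=\int\prod_{j=1}^nu^\varphi_{t_j}(y_{j-1},y_j)\,m_\varphi(y_j)\ \rho(d\varphi)$$

is therefore continuous in $y$ and holomorphic on $\{\mathrm{Re}\,t_j>0,\ j\le n\}$.

By hypothesis $\int Q_\varphi\,\rho(d\varphi)=0$. So $\rho(\mathbb R^d)=0$, and $F=0$ for real $t_j>0$ with $\sum t_j<T$. By analytic continuation, $F=0$ for all $t_j>0$. All finite-dimensional marginals of $\int P_\varphi\,\rho(d\varphi)$ thus vanish, those involving the cemetery state being obtained by differences.

*Step 2: returns to $x_0$.* For rational $y\in(y_-,y_+)$ with $y\neq x_0$, let $\chi_y(\varphi)$ be the $P_\varphi$-probability of visiting $y$ and then $x_0$. For $y>x_0$,

$$\chi_y(\varphi)=\frac{1-s_\varphi(y)/s_\varphi(y_+)}{1-s_\varphi(y)/s_\varphi(y_-)}, \tag{4}$$

and for $y<x_0$ it is the reciprocal of this expression.

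By the strong Markov property, $\prod_j\chi_{y_j}$ is the probability of visiting $y_1,x_0,y_2,x_0,\dots$ in this order. By Step 1, every such product has zero integral under $\rho$. By the Stone–Weierstrass theorem, the image of $\rho$ under the continuous map $\chi=(\chi_y)_y$, with values in $[0,1]^{\mathbb N}$, is zero.

Suppose that all points $\varphi$ with $\chi(\varphi)=\chi(\psi)$ for some $\psi\ne\varphi$ lie on finitely many lines. Then any compact set $K$ avoiding these lines satisfies $K=\chi^{-1}(\chi(K))$, so $\rho(K)=0$, and the proposition follows. It remains to prove this supposition.

*Step 3: the exceptional points.* Let $\chi(\varphi)=\chi(\psi)$ with $\psi\ne\varphi$. By (4), $s_\psi$ is a Möbius transform of $s_\varphi$. Both functions have value $0$ and derivative $1$ at $x_0$, so $s_\psi=s_\varphi/(1+cs_\varphi)$ for some $c$. Differentiation gives $e^{(\psi-\varphi)'B}=1+cs_\varphi$, and $c\ne0$ by linear independence. Put $\delta=(\psi-\varphi)/c$ and $\xi=\psi+\varphi$. A second differentiation gives

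$$w_\delta=e^{-\xi'B}\ \text{ on }[y_-,y_+],\qquad\text{where } w_\delta=e^{2A}\,\delta'b/\sigma^2 . \tag{5}$$

Since $\varphi=(\xi-c\delta)/2$, it suffices to show that (5) has finitely many solutions $(\xi,\delta)$.

Equation (5) is equivalent to

$$w_\delta(y)=1-\int_{x_0}^yw_\delta\,\xi'b/\sigma^2\quad\text{for all }y\in[y_-,y_+].$$

These are polynomial equations in $(\xi,\delta)$, so the solutions form a real algebraic set. Such a set has finitely many components, each connected by continuous semialgebraic arcs (Bochnak *et al.*, 1998, Sections 2.4–2.5).

Along such an arc, for fixed $y$, both $-\xi'B(y)$ and its exponential $w_\delta(y)$ are semialgebraic functions of the parameter. The graph of the exponential over a nontrivial interval is not semialgebraic. So $\xi'B(y)$ is constant along the arc, for every $y$. By linear independence, $\xi$ is constant, and then so is $\delta$. Each component is thus a single point. □

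### 7.3 Proof of Proposition 2

The map $\tau\mapsto\mathcal N_d(\mu,\Omega)$ is continuous in total variation on $\mathcal T^\circ$, which gives $4\Rightarrow3$. The implication $3\Rightarrow2$ is clear. As $L$ is bounded and continuous in $\varphi$, property 2 gives $\Lambda(\theta_n)\to\Lambda(\theta_0)$ a.s., and Scheffé's lemma gives 1.

Assume 1. From any subsequence, extract a further one along which $\pi_{\ell,n}\to\pi_\ell$ and $\tau_{\ell,n}\to\tau_\ell\in\mathcal T\cup\{\infty\}$. Then $\Lambda(\theta_n)\to\Lambda(G)$ a.s., where $G=\sum_{\tau_\ell\ne\infty}\pi_\ell\mathcal N_d(\mu_\ell,\Omega_\ell)$. Thus $\Lambda(G)=\Lambda(\theta_0)$ a.s., and $G$ has mass one.

By Proposition 1, $G$ and $G_{\theta_0}$ agree outside a Lebesgue-null set. Since $G_{\theta_0}$ gives mass one to the complement of this set, $G=G_{\theta_0}$. In particular, the components of $G$ with positive weight are nondegenerate. Lemma 1 identifies them and their total weights, which proves 4. □

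### 7.4 Proof of Proposition 3

Near $\theta_0$, the ratios $\lambda(\tau_\ell)/\Lambda(\theta)\le1/\pi_\ell$ are bounded. By Lemma 2, the derivatives of $\log\Lambda(\theta)$ of orders one to three are bounded, on a ball around $\theta_0$, by a variable with moments of all orders.

Let $g(\cdot,\theta)$ be the density of $G_\theta$, and let $\partial$ be a derivative in $\theta$ of order one or two. Then $\partial\Lambda(\theta)=\int L\,\partial g\,d\varphi$. Fubini's theorem gives $\int\partial\Lambda(\theta)\,d\nu=\int\partial g\,d\varphi=0$. So the score is centered, and the expected Hessian at $\theta_0$ is $-\mathcal I(\theta_0)$.

Suppose that $v'\mathcal I(\theta_0)v=0$ for a direction $v=(\dot\pi_\ell,\dot\mu_\ell,\dot\Omega_\ell)_\ell$, with $\sum\dot\pi_\ell=0$. Proposition 1 applies to the absolutely continuous measure $v'\nabla g(\varphi,\theta_0)\,d\varphi$, which must therefore vanish. With $z_\ell=\Omega_{\ell,0}^{-1}(\varphi-\mu_{\ell,0})$, this reads

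$$\sum_\ell\Big[\dot\pi_\ell+\pi_{\ell,0}\Big(\dot\mu_\ell'z_\ell+\tfrac12z_\ell'\dot\Omega_\ell z_\ell-\tfrac12\mathrm{tr}(\Omega_{\ell,0}^{-1}\dot\Omega_\ell)\Big)\Big]n_d(\varphi,\tau_{\ell,0})=0 .$$

By Lemma 1, each bracket vanishes. Hence $\dot\Omega_\ell=0$, $\dot\mu_\ell=0$ and $\dot\pi_\ell=0$, and $\mathcal I(\theta_0)$ is positive definite.

By the strong law and the bound on third derivatives, there is a smaller ball on which, a.s. for large $N$, the Hessian of $N^{-1}\sum_i\log\Lambda_i$ is $\preceq-\mathcal I(\theta_0)/2$. The gradient at $\theta_0$ tends to $0$ a.s. So there is eventually a unique stationary point in the ball, and it tends to $\theta_0$. A Taylor expansion of the gradient and the central limit theorem give the last assertion. □

### 7.5 Proof of Proposition 4

Here constants depend only on $d$ and $M$. Let $\mathcal O$ be a set of $k$ indices carrying the $k$ largest $R_i$. We work on the event $\{R_{(k+1)}\le r\}$, so that $R_i\le r$ for $i\notin\mathcal O$.

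The proof uses sample compression in the sense of Littlestone and Warmuth (1986). The passage from $f$ to $(1+f)/2$ is a classical device (see van de Geer, 2000).

*Step 1: removing $k$ paths.* The mixture $(1-k/N)G_{\theta_0}+N^{-1}\sum_{j\in\mathcal O}\delta_{Y_j}$ belongs to the model. Its likelihood ratio is at least

$$(1-k/N)^{N-k}N^{-k}\prod_{j\in\mathcal O}e^{R_j}\ge(eN)^{-k}\prod_{j\in\mathcal O}e^{R_j}.$$

As $f_j(\hat\theta_N)\le e^{R_j}$, optimality of $\hat\theta_N$ gives

$$\sum_{i\notin\mathcal O}\log f_i(\hat\theta_N)\ge-k\log(eN). \tag{6}$$

*Step 2: describing a component by $p$ paths.* Put $K=N^2e^{2r}$. There is a deterministic set $\mathcal A$ of at most $(CNK)^p$ pairs $(D,u)$ with the following property: if $0\preceq\Delta\preceq KI_d$ and $0\le q\le K$, some $(D,u)\in\mathcal A$ satisfies

$$\Delta\preceq D\preceq\Delta+I_d/N,\qquad q\le u\le q+1/N .$$

To construct it, take a $1/(2N)$-net, for the operator norm in $\Delta$, and shift it by $(I_d,1)/(2N)$.

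Fix $\tau\in\mathcal T$, and let $S=\{i\notin\mathcal O:f_i(\tau)\ge1/N\}$. For $i\in S$, formula (2) gives

$$\det(I_d+\Delta_i(\tau))\,e^{q_i(\tau)}=e^{2R_i}/f_i(\tau)^2\le K .$$

We can therefore choose $(D_i,u_i)\in\mathcal A$ associated with $(\Delta_i(\tau),q_i(\tau))$. The set $\mathcal T\cap\bigcap_{i\in S}C_i(D_i,u_i)$ contains $\tau$. Let $\bar\tau$ be its point of least norm. For $i\in S$,

$$\det(I_d+\Delta_i(\bar\tau))\le(1+1/N)^d\det(I_d+\Delta_i(\tau)),\qquad q_i(\bar\tau)\le q_i(\tau)+1/N .$$

Consequently,

$$f_i(\tau)\le N^{-1}+e^{d/N}f_i(\bar\tau)\qquad\text{for all } i\notin\mathcal O. \tag{7}$$

By Lemma 3, $\bar\tau$ is determined by at most $p$ of the paths together with their labels $(D_i,u_i)$.

*Step 3: a uniform bound.* Given $\theta\in\Theta_M$, apply Step 2 to each component. Replace $\pi_\ell$ by

$$\bar\pi_\ell=\frac{\lceil N\pi_\ell\rceil}{\sum_m\lceil N\pi_m\rceil}\ge e^{-M/N}\pi_\ell .$$

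By (7), the resulting parameter $\bar\theta$ satisfies

$$1+f_i(\theta)\le e^{(d+M)/N}\big(1+f_i(\bar\theta)\big),\qquad i\notin\mathcal O. \tag{8}$$

Define a *code* $c$ to consist of a set of $k$ indices, a vector of rounded weights and, for each of the $M$ components, at most $p$ indices with labels in $\mathcal A$. The set of codes is deterministic, and its cardinality satisfies

$$n^*\le N^k(N+1)^M(1+N|\mathcal A|)^{pM}\le e^{C(r+\log N)} .$$

Let $S_c$ be the set of all indices occurring in $c$. Taking points of least norm, and $\tau=0$ when an intersection is empty, the code defines a parameter $\theta_c$ which depends only on $(X_i)_{i\in S_c}$.

Conditionally on these paths, $\prod_{i\notin S_c}\frac{1+f_i(\theta_c)}2$ has mean one. By Markov's inequality and a union bound, with probability at least $1-e^{-z}$, all these products are at most $n^*e^z$.

Each $\bar\theta$ equals $\theta_c$ for a code with $\mathcal O\subset S_c$ and $|S_c\setminus\mathcal O|\le pM$. For $i\in S_c\setminus\mathcal O$, we have $(1+f_i(\theta_c))/2\le e^r$. Together with (8), this shows that outside an event of probability $e^{-z}$,

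$$\sup_{\theta\in\Theta_M}\sum_{i\notin\mathcal O}\log\frac{1+f_i(\theta)}2\le C(r+\log N)+z. \tag{9}$$

*Step 4: the Hellinger distance.* Let $\eta_\theta=1-\min(\sqrt{f(\theta)},2)$. Then

$$|\eta_\theta|\le1,\qquad\mathbb E\eta_\theta^2\le2h^2(\theta)\le2\,\mathbb E\eta_\theta .$$

As a function of $(U,V,\theta,\theta_0)$, $\eta_\theta$ is definable in the real exponential field. This structure is o-minimal (Wilkie, 1996), and definable families in an o-minimal structure have finite Vapnik–Chervonenkis dimension (Laskowski, 1992). So $\{\eta_\theta\}$ is a VC-subgraph class whose index is bounded in terms of $d$ and $M$. It is pointwise separable, by continuity in $\theta$.

For a VC-subgraph class with $|\eta|\le1$ and $\mathbb E\eta^2\le2\,\mathbb E\eta$, the following holds with probability at least $1-e^{-z}$, with $C$ depending only on the index:

$$\mathbb E\eta\le\frac2N\sum_{i=1}^N\eta(X_i)+C\,\frac{\log N+z}N\qquad\text{for all }\eta. \tag{10}$$

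This is Theorem 3.3 of Bartlett *et al.* (2005). Indeed, for $u\ge1/N$, the Rademacher average over $\{\mathbb E\eta^2\le u\}$ is at most $C(\sqrt{u\log N/N}+\log N/N)$ (Giné and Guillou, 2001, Proposition 2.1), so the fixed point in that theorem is $O(\log N/N)$.

For $f>0$, the quantity $\log\frac{1+f}{2f}$ is at least $-\log\sqrt f\ge1-\sqrt f$. It is also at least $-\log2>-1$. Thus

$$\eta_\theta\le\log\frac{1+f(\theta)}2-\log f(\theta).$$

We use this inequality for $i\notin\mathcal O$ and the bound $\eta_\theta\le1$ for $i\in\mathcal O$. Then (6) and (9) give $\sum_i\eta_{\hat\theta_N}(X_i)\le C(r+\log N)+z$. Inequality (10) concludes the proof. □

### 7.6 Proof of Theorem 1

**Sufficiency.** Apply Proposition 4 with $r=z=\varepsilon N$. By the Borel–Cantelli lemma, a.s. for large $N$, the inequality $R_{(k+1)}\le\varepsilon N$ implies $h^2(\hat\theta_N)\le3C\varepsilon$. Lemma 4 then gives the sufficiency assertions in (a) and (b).

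In case (c), Proposition 2 shows that, with probability tending to one, the relabeled $\hat\theta_N$ is interior to the ball of Proposition 3. It is then a stationary point, hence equal to $\tilde\theta_N$. None of this uses $M_0\ge2$.

**Necessity.** Let $\mathcal U$ be the set of $\theta\in\Theta_M$ with at least $M_0$ components in $\mathcal K$. By Proposition 2, there is $\varepsilon_0>0$ such that $h(\theta)<\varepsilon_0$ implies $\theta\in\mathcal U$. With $\Gamma$ from Lemma 2, set

$$c_0=1+\mathbb E\Gamma,\qquad c_1=2c_0+1,\qquad c_2=(d+2)c_1 .$$

We prove that, a.s. for large $N$,

$$\hat\theta_N\in\mathcal U\quad\Longrightarrow\quad R_{(pk+1)}\le c_2N. \tag{11}$$

By Lemma 4, this gives necessity in (a) and (b).

Almost surely, $\sum_{i\le N}\Gamma_i\le c_0N$ for large $N$. Assume this inequality and $\hat\theta_N\in\mathcal U$.

*Step 1: every path is fitted within $c_1N$ of its optimum.* Since $M_0\ge2$, two components of $\hat\theta_N$ lie in $\mathcal K$, say $\hat\tau_1$ and $\hat\tau_2$. Fix $j\le N$. Transfer the weight of $\hat\tau_2$ to $\hat\tau_1$, halve all weights, and use the freed component for $\delta_{Y_j}$, with weight $1/2$. The resulting $\theta^*\in\Theta_M$ satisfies

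$$f_i(\theta^*)\ge\tfrac12e^{-2\Gamma_i}f_i(\hat\theta_N)\quad(i\ne j),\qquad f_j(\theta^*)\ge\tfrac12e^{R_j}.$$

Optimality of $\hat\theta_N$ forces $\log f_j(\hat\theta_N)\ge R_j-c_1N$. Some component of $\hat\theta_N$ satisfies the same inequality. By (2), this component belongs to

$$C_j^N:=C_j\big((e^{2c_1N}-1)I_d,\ 2c_1N\big).$$

*Step 2: extreme paths require surplus components.* Call $j$ *extreme* if $R_j>c_2N$. For extreme $j$ and any $\tau\in C_j^N$, formula (2) gives

$$\log f_j(\tau)\ge R_j-(d+1)c_1N>c_1N. \tag{12}$$

On $\mathcal K$, we have $\log f_j\le\Gamma_j\le c_0N$. So $C_j^N$ does not meet $\mathcal K$. By Step 1, it contains one of the components of $\hat\theta_N$ outside $\mathcal K$, and there are at most $k$ of these.

*Step 3: one component serves at most $p$ extreme paths.* Suppose that the sets $C_j^N$ of $p+1$ extreme indices have a common point. By Lemma 3, the point of least norm in their intersection is $\tau[S]$ for a set $S$ of at most $p$ of these indices. Let $j\notin S$ be one of the others. Then $f_j(\tau[S])>e^{c_1N}$ by (12).

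For fixed $S$ and $j\notin S$, the point $\tau[S]$ is a function of $(X_i)_{i\in S}$, set to $0$ when the intersection is empty. It is therefore independent of $X_j$. Since $\mathbb Ef(\tau)=1$ for all $\tau$,

$$\mathbb P\big(f_j(\tau[S])>e^{c_1N}\big)\le e^{-c_1N}.$$

There are at most $(N+1)^{p+1}$ pairs $(S,j)$. By the Borel–Cantelli lemma, a.s. for large $N$, no point belongs to the sets $C_j^N$ of $p+1$ extreme indices.

By Steps 2 and 3, there are at most $pk$ extreme indices. This is (11). □

### 7.7 Proof of Proposition 5

Let $c>0$ be the smallest eigenvalue of the matrices $\Omega_{\ell,0}$. By (2), $\Lambda(\theta_0)\le L(Y)(1+c\|V\|)^{-1/2}$. This gives the lower bound.

For the upper bound, we use the method of mixtures (Robbins and Siegmund, 1970). Let $\Pi$ be the probability with density proportional to $(1+|\varphi|)^{-d-1}$. On the ball with center $Y$ and radius $(1+\|V\|)^{-1/2}$, we have $L\ge e^{-1/2}L(Y)$. Integrating over this ball gives

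$$e^R\le C\,\frac{\Lambda(\Pi)}{\Lambda(\theta_0)}\,(1+\|V\|)^{d/2}\,(2+|Y|)^{d+1}.$$

The ratio $\Lambda(\Pi)/\Lambda(\theta_0)$ has mean one. For $\tau\in\mathcal K$, we have $Y=\mu+(\Omega+V^{-1})\gamma(\tau)$, so $|Y|\le C(1+\|V^{-1}\|)(1+\Gamma)$. Taking logarithms gives the upper bound. Hölder's inequality gives the assertion on moments of $e^R$.

An integrable $Z$ satisfies $t\,\mathbb P(Z>t)\to0$ and $J_m(Z)<\infty$ for all $m$. Since

$$\mathbb P(R>t)\le\mathbb P(C\log^+\|V\|>t/2)+\mathbb P(Z>t/2),$$

each condition of Theorem 1 for $\log^+\|V\|$ implies the same condition for $R$. The lower bound gives the converse.

Finally, let $d=1$ and $b(x_0)\sigma(x_0)\ne0$. Choose $\varepsilon,c>0$ with $b^2/\sigma^2\ge c$ on $[x_0-\varepsilon,x_0+\varepsilon]$, and let $\zeta$ be the exit time from the interior of this interval. Then $V\ge c\min(\zeta,T)$. For $t\le T$, since $\mathbb E\phi^2<\infty$,

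$$\mathbb P(\zeta\le t)\le\varepsilon^{-2}\,\mathbb E\big(X(t\wedge\zeta)-x_0\big)^2\le Ct .$$

Hence $\mathbb EV^{-1/2}<\infty$. □

### 7.8 Proof of Theorem 2

By Theorem 1 and Proposition 5, only the necessity of $J_{k+1}(\log V)<\infty$ remains to be proved. We sharpen Step 3 of Section 7.6.

Put $c_3=2c_2+4$ and $\mathcal E_N=\{j\le N:\log V_j>c_3N\}$. By Proposition 5, for large $N$ every $j\in\mathcal E_N$ is extreme. If $j\in\mathcal E_N$ and $\tau=(\mu,\Omega)\in C_j^N$, then

$$(Y_j-\mu)^2=\frac{q_j(\tau)(1+\Delta_j(\tau))}{V_j}\le2c_1N\,e^{(2c_1-c_3)N}\le e^{-2N}. \tag{13}$$

Next, $Y-\phi=H/V$, where $H=\int_0^T(b/\sigma)(X)\,dW$ has bracket $V$. Stopping when the bracket exceeds $v$ gives $\mathbb P(|H|>s,\,V\le v)\le v/s^2$. Splitting the range of $V$ dyadically, we obtain

$$\mathbb P\big(|H|>V^{3/4},\,V>v\big)\le\sum_{n\ge0}\frac{2^{n+1}v}{(2^nv)^{3/2}}\le7v^{-1/2}.$$

Take $v=e^{c_3N}$. By the Borel–Cantelli lemma, a.s. for large $N$,

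$$|Y_j-\phi_j|\le V_j^{-1/4}\le e^{-N}\qquad\text{for all }j\in\mathcal E_N. \tag{14}$$

The $\phi_i$ have a bounded density, so

$$\mathbb P\Big(\min_{i<j\le N}|\phi_i-\phi_j|\le4e^{-N}\Big)\le CN^2e^{-N},$$

which is summable. With (13) and (14), this shows that a.s. for large $N$, the sets $C_j^N$, $j\in\mathcal E_N$, are pairwise disjoint.

If $\hat\theta_N$ is strongly consistent, it belongs to $\mathcal U$ for large $N$. Step 2 of Section 7.6 then gives $|\mathcal E_N|\le k$, a.s. for large $N$. Lemma 4(b), applied to $\log^+V$ with $m=k+1$, yields $J_{k+1}(\log V)<\infty$. □

### 7.9 Proof of Proposition 6

Here $V=\int_0^T\exp(2e^{X(t)^2})\,dt$. As $u\to\infty$, both $\mathbb P(\phi>u)$ and $\mathbb P(|\phi|>u)$ are of the form $\exp(-(1+o(1))u^2/(2\omega^2))$. Fix $\varepsilon\in(0,1/2)$.

*Upper bound.* Let $X^*=\sup_{t\le T}|X(t)|$. For $K>0$, set $H^K(t)=\int_0^t\sigma(X)\mathbf 1_{\{|X|>K\}}dW$. Considering the last time before $t$ at which $|X|\le K$, we get

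$$X^*\le K+|\phi|T+2\sup_{t\le T}|H^K(t)|.$$

The bracket of $H^K$ is at most $T\sigma^2(K)$. The exponential martingale inequality gives

$$\mathbb P(X^*>y)\le\mathbb P\big(|\phi|T>(1-2\varepsilon)y-K\big)+2\exp\Big(-\frac{\varepsilon^2y^2}{2T\sigma^2(K)}\Big).$$

Choose $K$ so large that $\varepsilon^2/(2T\sigma^2(K))>\beta$. As $\varepsilon$ is arbitrary, $\mathbb P(X^*>y)\le e^{-(\beta+o(1))y^2}$. Since $\log V\le\log T+2e^{(X^*)^2}$, we obtain $\mathbb P(\log V>t)\le t^{-\beta+o(1)}$.

*Lower bound.* As $\sigma\le1$, for large $y$ the event $\{\sup_{t\le T}|\int_0^t\sigma(X)dW|\le\varepsilon y\}$ has conditional probability at least $1/2$ given $\phi$. If it occurs and $\phi\ge y/((1-\varepsilon)^2T)$, then $X\ge y$ on $[(1-\varepsilon)T,T]$. In that case $\log V\ge\log(\varepsilon T)+2e^{y^2}$. As $\varepsilon$ is arbitrary, $\mathbb P(\log V>t)\ge t^{-\beta+o(1)}$.

*Conclusion.* If $T<1/(\omega\sqrt2)$, then $\beta>1$, and Theorem 2 gives strong consistency.

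If $T>1/(\omega\sqrt2)$, then $\beta<1$. By Proposition 5, the number of $j\le N$ with $R_j>c_2N$ is binomial with mean at least $N^{1-\beta+o(1)}$. So $\sum_N\mathbb P(R_{(pk+1)}\le c_2N)<\infty$. By (11), a.s. for large $N$, $\hat\theta_N\notin\mathcal U$, and hence $h(\hat\theta_N)\ge\varepsilon_0$. □
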